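# Sum–Difference Inequalities Between the Hermitian and Symmetrical Joint Diagonalization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares joint diagonalization has a Hermitian and a symmetrical version. For a given diagonalizer, the two versions estimate the diagonal values from different design matrices. We ask how far apart their spectra can be. For every complex diagonalizer with $M$ unit-norm columns, we prove that the nuclear norm of either design matrix is at most the rank of the other times $\sqrt{\Delta}$, where $\Delta$ is the largest number of columns per dimension in a subspace. Both bounds are attained up to a constant by examples with unbounded rank ratio, and both fail for Schatten exponents below one. Consequently, if one design matrix has rank $r$, the mean noise gain of the other is at least $M^{3/2}/r^2$. We also prove Ruzsa's triangle inequality for the von Neumann entropies of Hadamard products of arbitrary correlation matrices, although its rank version is false. It follows that the effective rank of either normal matrix is at most that of the other to the power $4/3$, and that partial transposition changes the entropy of a separable state by a factor of at most $3/2$. We do not determine whether these last two constants are optimal.**

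***Index Terms*—Blind source separation, co-array, effective rank, Hadamard product, joint diagonalization, Khatri–Rao product.**

## I. Introduction

LET $A_1,\dots,A_K\in\mathbb C^{N\times N}$ be target matrices, to be fitted by a diagonalizer $B\in\mathbb C^{N\times M}$ and diagonal matrices $\Lambda_k$ through minimization of

$$\sum_{k=1}^K w_k\|A_k-B\Lambda_kB^\dagger\|_F^2. \tag{1}$$

Yeredor [1] proposed the AC–DC algorithm for this criterion. He separated the "Hermitian" problem, in which $\dagger$ is the conjugate transpose, from the "symmetrical" problem, in which it is the transpose. We allow any $M$ and $N$, thereby including underdetermined mixtures [2]. Since scales can be absorbed in the $\Lambda_k$, *the columns $b_1,\dots,b_M$ of $B$ have unit norm throughout.*

With $B$ fixed, (1) is a linear regression, called the DC phase in [1]. Its design matrix is $H_h=B^*\diamond B$ in the Hermitian problem and $H_s=B\diamond B$ in the symmetrical one. Here $^*$ denotes conjugation and $\diamond$ the Khatri–Rao (columnwise Kronecker) product. With $G=B^HB$, and $\odot$ denoting the Hadamard product, the normal matrices are [1, (14), (24)]

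$$\Gamma_h=G\odot G^*,\qquad \Gamma_s=G\odot G. \tag{2}$$

Their ranks $r_h,r_s$ count the combinations of diagonal values that can be estimated. Their eigenvalues determine the accuracy. The same mixing matrix can be approached through either problem, for example through covariances or pseudo-covariances. It is therefore natural to ask *how much better one DC phase can be than the other for the same $B$.*

For an array of isotropic sensors at positions $P$, observing sufficiently many generic plane waves, $r_h$ and $r_s$ are the sizes of the difference and sum co-arrays [3], [4]. Additive combinatorics then supplies two inequalities [5].

- Ruzsa's triangle inequality gives $|P-P|\,|P|\le|P+P|^2$.
- Plünnecke's inequality gives $|P+P|\,|P|\le|P-P|^2$.

The exponent 2 is optimal in both, as was shown only recently for the second [6]. Both have Shannon-entropy versions for random variables in groups [7], [8]. The second also has counterparts for products of subspaces [9], and its entropy version extends to matrices through strong subadditivity [10].

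However, the usual proofs of the first inequality need a group, and a general $B$ provides none. Its rank version is in fact false. If $b_i\propto(1,z_i,\dots,z_i^{N-1})^T$ with $M=N^2$ generic complex nodes, then $r_h=N^2$, whereas $r_s=2N-1$.

We have not found a comparison of the two spectra for general $B$ in the literature. Eigenvalue bounds such as [11], [12] relate a Hadamard product to its factors. In quantum information, the pair $b\otimes b^*$ is known to be sometimes more informative than $b\otimes b$ [13]. The one immediate relation is that $\Gamma_h$ and $\Gamma_s$ share their trace and Frobenius norm. It yields

$$\textstyle\sum_k(\sigma_k/\sigma_1)^2\le r_s, \tag{3}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $H_h$.

In this paper, we show that both sum–difference inequalities hold for every $B$ once the directions are weighted by their singular values. Define the *density*

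$$\Delta=\max_{J\ne\emptyset}\frac{|J|}{\operatorname{rank}B_J},$$

where $B_J$ consists of the columns indexed by $J$. If $M\ge N$ and every $N$ columns are independent, then $\Delta=M/N$. With $\|\cdot\|_*$ denoting the nuclear norm, we prove

$$\|H_h\|_*\le r_s\sqrt\Delta,\qquad \|H_s\|_*\le r_h\sqrt\Delta. \tag{4}$$

In particular, the exponent 2 in (3) can be lowered to 1, and we show that it can be lowered no further. We then prove an entropy inequality, which remains informative for invertible $B$.

Sections II and III prove the two parts of (4). Section IV treats effective ranks, Section V examines sharpness, and Section VI concludes.

## II. The "Hermitian" Problem

For matrices $Z_1,\dots,Z_M$ of equal size, $[Z_i]$ denotes the matrix with columns $\operatorname{vec}Z_i$. Thus, $H_h=[b_ib_i^H]$ and $H_s=[b_ib_i^T]$. The spectral norm is $\|\cdot\|_2$.

### A. A Factorization

Ruzsa's argument recovers $x-y$ from the pair $(x+z,y+z)$. Its counterpart here is the identity $ab^H=(ac^T)(bc^T)^H$, valid for unit $c$. The following lemma takes the place of counting pairs.

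*Lemma 1:* Let $X_1,\dots,X_M$ and $Y_1,\dots,Y_M$ be two families of matrices, all with the same number of columns. For $\xi_i,\eta_i\in\mathbb C^M$, put $\tilde X_i=\sum_j\xi_i(j)X_j$ and $\tilde Y_i=\sum_k\eta_i(k)Y_k$. Then

$$\big\|[\tilde X_i\tilde Y_i^H]\big\|_*^2\le\Big(\sum_i\|\xi_i\|^2\|\eta_i\|^2\Big)\Big(\sum_{j,k}\|X_jY_k^H\|_F^2\Big).$$

*Proof:* We have $[\tilde X_i\tilde Y_i^H]=\Psi\Xi$, where $\Psi$ has the $M^2$ columns $\operatorname{vec}(X_jY_k^H)$ and $\Xi$ has the columns $\xi_i\otimes\eta_i^*$. Apply $\|\Psi\Xi\|_*\le\|\Psi\|_F\|\Xi\|_F$. ∎

### B. Choice of Weights

The two factors in Lemma 1 are balanced by Lewis weights [14], whose construction we include.

*Lemma 2:* If the nonzero matrices $Y_1,\dots,Y_M$ span a complex space of dimension $r$, then

$$\big\|[Y_iY_i^H]\big\|_*\le r\,\big\|[Y_i^HY_i]\big\|_2.$$

*Proof:* Let $y_i\in\mathbb C^r$ be the coordinates of $Y_i$ in a basis of the span, and put $R(q)=\sum_iq_iy_iy_i^H$. The function $\ln\det R(q)-\|q\|^2/2$ attains its maximum over $q\ge0$ at a point where $R=R(q)$ is invertible. Its $i$th partial derivative is $y_i^HR^{-1}y_i-q_i$, which is positive when $q_i=0$. Hence, at the maximum,

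$$q_i=y_i^HR^{-1}y_i>0,\qquad \sum_iq_i^2=\operatorname{tr}(R^{-1}R)=r.$$

Set $\xi_i(j)=\sqrt{q_j}\,y_j^HR^{-1}y_i$. Then $Y_i=\sum_j\xi_i(j)\sqrt{q_j}\,Y_j$ and $\|\xi_i\|^2=q_i$.

Apply Lemma 1 with both families equal to $\sqrt{q_j}\,Y_j$ and with $\eta_i=\xi_i$. The first factor equals $r$. The second is

$$\sum_{j,k}q_jq_k\operatorname{tr}(Y_j^HY_jY_k^HY_k)=\Big\|\sum_jq_jY_j^HY_j\Big\|_F^2\le r\,\big\|[Y_i^HY_i]\big\|_2^2.\qquad∎$$

### C. The Bound

*Theorem 1:* For every $B$, $\|H_h\|_*\le r_s\sqrt\Delta$.

*Proof:* Fix $\Delta'>\Delta$. By Lemma 3 in the Appendix, there is an invertible $F$ such that the unit vectors $c_i=Fb_i/\|Fb_i\|$ satisfy $\sum_ic_ic_i^H\preceq\Delta'I$.

The matrices $Y_i=b_ic_i^T$ are nonzero multiples of $b_ib_i^TF^T$, so their span has dimension $r_s$. Moreover, $Y_iY_i^H=b_ib_i^H$ and $Y_i^HY_i=c_i^*c_i^T$. The Gram matrix of $[Y_i^HY_i]$ has the nonnegative entries $|c_i^Hc_j|^2$, and its row sums are at most $\Delta'$. Therefore, $\|[Y_i^HY_i]\|_2^2\le\Delta'$. Apply Lemma 2 and let $\Delta'\downarrow\Delta$. ∎

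For any nonempty $J$,

$$\frac{|J|^2}{\operatorname{rank}B_J}\le\Big\|\sum_{i\in J}b_ib_i^H\Big\|_F^2\le\sigma_1^2|J|.$$

Thus, $\Delta\le\sigma_1^2$, and Theorem 1 strengthens (3) to

$$\textstyle\sum_k\sigma_k/\sigma_1\le r_s. \tag{5}$$

## III. The "Symmetrical" Problem

The reverse direction needs a different argument. We use the method of Petridis [15], in a linear form as in [9], along a chain of subspaces. The chain splits the columns into groups whose nuclear norms can be added.

*Theorem 2:* For every $B$, $\|H_s\|_*\le r_h\sqrt\Delta$.

*Proof:* For subspaces $U,W\subset\mathbb C^M$, let $UW$ be the span of the entrywise products of their elements. Let $V$ be the row space of $B$ and $V^*$ its conjugate. The row spaces of $H_s$ and $H_h$ are $V^2=VV$ and $V^*V$.

Start from $W_0=\{0\}$. As long as $W_{k-1}\neq V^*$, choose $W_k$ with $W_{k-1}\subsetneq W_k\subset V^*$ so as to minimize

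$$\alpha_k=\frac{\dim W_kV-\dim W_{k-1}V}{n_k},\qquad n_k=\dim W_k-\dim W_{k-1}.$$

Then $\sum_k\alpha_kn_k=r_h$. Also, $\alpha_{k+1}\ge\alpha_k$, because otherwise $W_{k+1}$ would have been a better choice at step $k$.

We first show that

$$\dim W_kV^2-\dim W_{k-1}V^2\le\alpha_k^2n_k. \tag{6}$$

Let $v_1,\dots,v_n$ be a basis of $V$, and define

$$U_l=W_{k-1}V+v_1W_k+\dots+v_lW_k,\qquad Z_l=\{w\in W_k:v_lw\in U_{l-1}\}.$$

Then $W_{k-1}\subset Z_l$ and $\dim U_l-\dim U_{l-1}=\dim W_k-\dim Z_l$. Since $U_lV=U_{l-1}V+v_lW_kV$ and $v_lZ_lV\subset U_{l-1}V$,

$$\dim U_lV-\dim U_{l-1}V\le\dim W_kV-\dim Z_lV\le\alpha_k(\dim W_k-\dim Z_l).$$

The last step uses the minimality of $\alpha_k$. Summing over $l$ bounds the left side of (6) by $\alpha_k(\dim U_n-\dim U_0)=\alpha_k^2n_k$.

Now let $J_k$ be the set of coordinates at which $W_{k-1}$ vanishes identically and $W_k$ does not. These sets partition $\{1,\dots,M\}$. Restriction to $J_k$ annihilates $W_{k-1}V^2$, and a generic element of $W_k$ has no zero on $J_k$. By (6), the columns of $H_s$ indexed by $J_k$ thus have rank at most $\alpha_k^2n_k$. They have unit norm, so their nuclear norm is at most $\alpha_k\sqrt{n_k|J_k|}$.

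Finally, $W_{k-1}$ vanishes on $J_k\cup J_{k+1}\cup\cdots$, so the corresponding columns of $B$ have rank at most $\sum_{l\ge k}n_l$. Hence, $\sum_{l\ge k}|J_l|\le\Delta\sum_{l\ge k}n_l$ for every $k$. As the $\alpha_k$ are nonnegative and nondecreasing, summation by parts gives $\sum_k\alpha_k|J_k|\le\Delta r_h$. Consequently,

$$\|H_s\|_*\le\sum_k\alpha_k\sqrt{n_k|J_k|}\le\Big(\sum_k\alpha_kn_k\Big)^{1/2}\Big(\sum_k\alpha_k|J_k|\Big)^{1/2}\le r_h\sqrt\Delta.\qquad∎$$

Under white noise in a target matrix, the DC estimates have covariance proportional to $\Gamma^{-1}$. Define the *mean noise gains* $g_h=\operatorname{tr}(\Gamma_h^{-1})/M$ and $g_s=\operatorname{tr}(\Gamma_s^{-1})/M$, taken as infinite in the singular case.

*Corollary 1:* For every $B$,

$$g_h\ge\frac{M^2}{r_s^2\Delta},\qquad g_s\ge\frac{M^2}{r_h^2\Delta}.$$

Moreover, $g_h\ge M^{3/2}/r_s^2$ and $g_s\ge M^{3/2}/r_h^2$.

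*Proof:* Jensen's inequality gives $g\ge(M/\|H\|_*)^2$ in either problem, and (4) applies. If $g$ is finite, the columns of $H$ are independent. Then $|J|\le(\operatorname{rank}B_J)^2$ for all $J$, whence $\Delta\le\sqrt M$. ∎

Thus, a bounded noise gain in one problem forces the other to have rank of order at least $M^{3/4}$. The quadratic advantage of the Vandermonde example in Section I cannot be realized with bounded gain by any family of diagonalizers.

## IV. Invertible Diagonalizers and Effective Rank

If $B$ is invertible, then $r_h=r_s=M$, and (4) is trivial. We now replace all ranks by a continuous measure.

Fix a probability vector $\pi$. For a matrix $A$ with unit columns $a_1,\dots,a_M$, let

$$\rho(A)=\sum_i\pi_ia_ia_i^H,\qquad S(A)=-\operatorname{tr}\rho(A)\ln\rho(A).$$

For uniform $\pi$, $e^{S(A)}$ is the *effective rank* [16] of the correlation matrix $A^HA$. Khatri–Rao products of such matrices correspond to Hadamard products of their correlation matrices. Note that $S(A^*)=S(A)$.

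*Theorem 3:* For every $\pi$ and all complex matrices $A,B,C$ with $M$ unit columns each,

$$S(A\diamond B^*)+S(C)\le S(A\diamond C)+S(B\diamond C). \tag{7}$$

*Proof:* We combine Lemma 1 with typical subspaces [17]. Write

$$S_0=S(C^*),\quad S_1=S(A\diamond C),\quad S_2=S(B\diamond C),\quad S_3=S(A\diamond B^*).$$

Fix $\delta>0$ and replace $A,B,C,\pi$ by their $m$th Kronecker powers. Up to reordering of coordinates, the four associated matrices $\rho_0,\dots,\rho_3$ are then replaced by their Kronecker powers as well.

Let $P_\nu$ project onto the eigenvectors of $\rho_\nu$ with eigenvalues in $[e^{-m(S_\nu+\delta)},e^{-m(S_\nu-\delta)}]$. The law of large numbers, applied to the eigenvalue distributions, gives

$$\operatorname{tr}(P_\nu\rho_\nu)\to1\quad\text{as }m\to\infty. \tag{8}$$

Put $X_i=a_ic_i^T$ and $Y_i=b_ic_i^T$, identifying matrices with their vectorizations when applying $P_1,P_2,P_3$. Let $X_i'$ and $Y_i'$ be the projections of $X_i$ by $P_1$ and of $Y_i$ by $P_2$.

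With $x_i$ the vectorization of $X_i$, set $\xi_i(j)=\sqrt{\pi_j}\,x_j^H\rho_1^+P_1x_i$, where $^+$ denotes the pseudo-inverse. Then

$$X_i'=\sum_j\xi_i(j)\sqrt{\pi_j}\,X_j,\qquad\|\xi_i\|^2=x_i^HP_1\rho_1^+P_1x_i\le e^{m(S_1+\delta)}.$$

Likewise, $Y_i'=\sum_k\eta_i(k)\sqrt{\pi_k}\,Y_k$ with $\|\eta_i\|^2\le e^{m(S_2+\delta)}$. Furthermore,

$$\sum_{j,k}\pi_j\pi_k\|X_jP_0Y_k^H\|_F^2=\sum_{j,k}\pi_j\pi_k|c_j^TP_0c_k^*|^2=\operatorname{tr}(P_0\rho_0P_0\rho_0)\le e^{-m(S_0-\delta)}.$$

Apply Lemma 1 to the families $\sqrt{\pi_j}\,X_jP_0$ and $\sqrt{\pi_k}\,Y_k$, with coefficients $\sqrt{\pi_i}\,\xi_i$ and $\eta_i$. For $T=[\sqrt{\pi_i}\,X_i'P_0Y_i'^H]$, it gives

$$\|T\|_*^2\le e^{m(S_1+S_2-S_0+3\delta)}. \tag{9}$$

Next, let $T_0=[\sqrt{\pi_i}\,a_ib_i^H]$, so that $T_0T_0^H=\rho_3$. Since $X_iP_0Y_i^H=(c_i^TP_0c_i^*)\,a_ib_i^H$,

$$\|a_ib_i^H-X_i'P_0Y_i'^H\|_F\le(1-c_i^TP_0c_i^*)+\|X_i-X_i'\|_F+\|Y_i-Y_i'\|_F.$$

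The mean squares of the three terms under $\pi$ are at most $1-\operatorname{tr}(P_\nu\rho_\nu)$ for $\nu=0,1,2$, respectively. By (8), $\|T-T_0\|_F\to0$, and hence $\operatorname{tr}(T^HP_3T_0)\to1$. On the other hand, (9) gives

$$|\operatorname{tr}(T^HP_3T_0)|^2\le\|T\|_*^2\|P_3T_0\|_2^2\le e^{m(S_1+S_2-S_0-S_3+4\delta)}.$$

The exponent must therefore be nonnegative. Let $\delta\downarrow0$. ∎

The classical inequality [7] is a special case. Index the columns uniformly by the characters $\chi$ of a finite abelian group, and let $a_\chi$ have entries $\sqrt{\Pr(X=x)}\,\chi(x)$. Build $B$ and $C$ likewise from $Y$ and $Z$, with $X,Y,Z$ independent. Then (7) reads, in Shannon entropies, $H(X-Y)+H(Z)\le H(X+Z)+H(Y+Z)$.

The companion of (7) without conjugation follows from known results. Strong subadditivity [10] gives $S(A\diamond B\diamond C)+S(C)\le S(A\diamond C)+S(B\diamond C)$. Taking the Hadamard product of a Hermitian matrix with a correlation matrix produces a spectrum majorized by the original one [11], so $S(A\diamond B)\le S(A\diamond B\diamond C)$. Thus,

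$$S(A\diamond B)+S(C)\le S(A\diamond C)+S(B\diamond C). \tag{10}$$

We also use ordinary subadditivity, $S(A\diamond B)\le S(A)+S(B)$.

*Corollary 2:* For every $B$, the effective ranks $e_G,e_h,e_s$ of $G,\Gamma_h,\Gamma_s$ satisfy

$$e_he_G\le e_s^2,\qquad e_se_G\le e_h^2,\qquad e_s^{3/4}\le e_h\le e_s^{4/3}. \tag{11}$$

*Proof:* Use (7) with $A=C=B$, and (10) with $A=B$ and $C=B^*$. For the last claim, subadditivity gives $e_G\ge\sqrt{e_h}$ and $e_G\ge\sqrt{e_s}$. ∎

Theorem 3 also has a consequence outside source separation. For a density matrix, write $S$ for its von Neumann entropy.

*Corollary 3:* Let $\rho$ be a separable state of a finite-dimensional bipartite system, with marginals $\rho_A,\rho_B$ and partial transpose $\tilde\rho$. Then

$$S(\tilde\rho)\le3S(\rho)-S(\rho_A)-S(\rho_B),\qquad \tfrac23S(\rho)\le S(\tilde\rho)\le\tfrac32S(\rho).$$

*Proof:* Separability means that $\rho=\rho(A\diamond B)$ for some $A,B,\pi$. Then $\tilde\rho=\rho(A\diamond B^*)$. By (7) and (10), respectively,

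$$S(\tilde\rho)+S(B)\le S(\rho)+S(B\diamond B),\qquad S(B\diamond B)+S(A)\le2S(\rho).$$

Adding these proves the first claim. Adding $S(\tilde\rho)\le S(A)+S(B)$ to it gives $2S(\tilde\rho)\le3S(\rho)$. The roles of $\rho$ and $\tilde\rho$ can be exchanged. ∎

## V. Examples and Sharpness

### A. Vandermonde Diagonalizers

*Proposition 1:*

1. The inequality $\sum_k(\sigma_k/\sigma_1)^p\le r_s$ holds for all $B$ if $p\ge1$. For each $0<p<1$, the ratio of its left side to its right side is unbounded.
2. The exponent 2 in $e_h/e_G\le(e_s/e_G)^2$ cannot be replaced by a number below $1/\ln2\approx1.44$, even for invertible $B$.

*Proof:* The case $p\ge1$ follows from (5). For the rest, take the spin coherent vectors

$$b(z)=(1+|z|^2)^{-(N-1)/2}\Big(\tbinom{N-1}{k}^{1/2}z^k\Big)_{k=0}^{N-1},$$

with $z_1,\dots,z_M$ independent and uniform on the Riemann sphere. Always $r_s\le2N-1$.

We have $|b(z)^Hb(z')|^2=\cos^{2(N-1)}(\theta/2)$, where $\theta$ is the spherical angle between the points. By the Funk–Hecke formula, this kernel has the following nonzero eigenvalues, with multiplicities $2l+1$ for $0\le l<N$:

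$$\int_0^1x^{N-1}\mathcal P_l(2x-1)\,dx=\frac{\beta_l}{N},\qquad\beta_l=\prod_{k=1}^l\frac{N-k}{N+k}.$$

Here $\mathcal P_l$ is the Legendre polynomial. As $M\to\infty$, these are almost surely the limiting eigenvalues of $H_hH_h^H/M$. As $N\to\infty$ with $l/\sqrt N\to x$, we have $\beta_l\to e^{-x^2}$. Fatou's lemma therefore gives

$$\liminf_{N\to\infty}\frac1{2N-1}\sum_l(2l+1)\beta_l^{p/2}\ge\int_0^\infty xe^{-px^2/2}\,dx=\frac1p.$$

For $p<1$, the ratio in part 1 thus exceeds one for some $B$. This ratio is multiplicative under Kronecker powers of $B$, so it is unbounded.

For part 2, the mean of the kernel is $1/N$. Hence, $\operatorname{tr}\rho(B)^2\to1/N$ and $e_G\to N$ as $M\to\infty$. In the same limit, $e_s/e_G\le2$, and

$$\ln\frac{e_h}{e_G}=\frac1N\sum_l(2l+1)\beta_l\ln\frac1{\beta_l}.$$

The lower limit of this expression as $N\to\infty$ is at least $\int_0^\infty2x^3e^{-x^2}dx=1$. Padding $B$ with zero rows and perturbing it makes it square and invertible, while changing the effective ranks arbitrarily little. ∎

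### B. Diagonalizers With Bounded Noise Gain

The next construction treats both problems at once. Its layout, a full block combined with a thin block spread in two independent directions, follows the set construction of Lin and Li [6].

*Proposition 2:* For arbitrarily large integers $L$, there are matrices $B_1,B_2$ with $M$ unit columns and density at most $L^2$, where $L\ge M^{0.09}$, such that

$$\Gamma_h(B_1)\succeq\tfrac1{36}I,\quad r_s(B_1)\le\frac{3M}L,\qquad\quad\Gamma_s(B_2)\succeq\tfrac1{36}I,\quad r_h(B_2)\le\frac{4M}L.$$

*Proof:* We use the restricted invertibility theorem of Spielman and Srivastava [18] in the following form, obtained by taking $\epsilon=1/2$. A nonzero real positive semidefinite matrix $Q$ of order $n$ has a principal submatrix of order $\lfloor\operatorname{tr}Q/(4\|Q\|_2)\rfloor$ whose eigenvalues are at least $\operatorname{tr}Q/(4n)$.

Let $Z_0$ have the four columns $(1,0)^T$ and $(1,\sqrt2\,\omega)^T/\sqrt3$, where $\omega^3=1$. Distinct columns have squared inner-product modulus $1/3$, so $\Gamma_h(Z_0)$ has eigenvalues $2,\frac23,\frac23,\frac23$. Also, $r_s(Z_0)\le3$.

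The eigenvalues of $\Gamma_h(Z_0^{\otimes k})$ are $2^w(2/3)^{k-w}$ for $0\le w\le k$, and those with a given $w$ sum to $\binom kw2^k$. Let $Q$ be the spectral part with $w\le k/2$. Then

$$Q\preceq\Gamma_h(Z_0^{\otimes k}),\qquad\operatorname{tr}Q\ge4^k/2,\qquad\|Q\|_2\le(4/3)^{k/2}.$$

Restricted invertibility yields a matrix $Z$, consisting of $D=\lfloor12^{k/2}/8\rfloor$ columns $z_i$ of $Z_0^{\otimes k}$, such that

$$\Gamma_h(Z)\succeq\tfrac18I,\qquad r_s(Z)\le3^k.$$

Put $L=\lfloor D/3^k\rfloor$ and $M=DL^2$. Up to constant factors, $L$ grows as $(2/\sqrt3)^k$ and $M$ as $(8/\sqrt3)^k$. Hence, $L\ge M^{0.09}$ for large $k$. Index the columns of $B_1$ and $B_2$ by $(i,x,y)$, with $i\le D$ and $x,y\le L$, and define them respectively as

$$\frac1{\sqrt3}\begin{bmatrix}u_i\\z_i\otimes u_x\\z_i\otimes u_y\end{bmatrix},\qquad\frac1{\sqrt3}\begin{bmatrix}u_i\\z_i\otimes u_x\\z_i^*\otimes u_y\end{bmatrix},$$

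where the $u$'s are standard basis vectors. Columns with distinct $i$ are independent, so $\Delta\le L^2$.

Each Gram matrix is a sum of three positive semidefinite matrices, one per block. Expand (2) and keep only the two cross terms between the last two blocks. By the Schur product theorem, both $\Gamma_h(B_1)$ and $\Gamma_s(B_2)$ dominate $\frac29\,\Gamma_h(Z)\otimes I\succeq\frac1{36}I$.

For the ranks, regard rows as functions of $(i,x,y)$. A product of two rows, conjugated or not, depends only on $(i,x)$ or only on $(i,y)$, unless one row comes from each of the last two blocks. Products of the former kinds span at most $2DL$ dimensions. The remaining products span at most $r_s(Z)L^2\le DL$ dimensions in $H_s(B_1)$, and at most twice that number in $H_h(B_2)$. ∎

In these examples, the left side of the relevant inequality in (4) is at least $M/6$, and its right side is at most $4M$. Both inequalities are therefore tight within a factor of 24, while the ratio of the two ranks tends to infinity.

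For $0<p<1$, the $p$th powers of the singular values sum to at least $M/6$, whereas the other rank times $\Delta^{p/2}$ is at most $4ML^{p-1}$. Thus, neither inequality has a Schatten-$p$ analog, with any constant. Finally, either problem can have noise gain at most 36 while the other has rank $O(M^{0.91})$.

## VI. Conclusion

We compared the DC phases of the Hermitian and symmetrical problems for an arbitrary common diagonalizer. The nuclear norm of each design matrix is controlled by the rank of the other, with the optimal Schatten exponent and the optimal power of the density. The effective ranks obey both sum–difference inequalities, with no assumption on the array. Either problem can be polynomially better than the other at bounded noise gain, but the quadratic advantage allowed by exact ranks is then impossible.

We have not determined the best exponents in (11). Nor have we determined the least rank exponent compatible with bounded gain in the other problem, which lies between $3/4$ and $0.91$. All the results concern a given $B$, and they make no claim about the accuracy with which $B$ itself is estimated.

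## Appendix: Spreading the Columns by a Linear Map

The following is a form of the radial isotropy theorem [19]. We prove it with the objective function of the regularized Tyler estimator [20].

*Lemma 3:* For every $\Delta'>\Delta$, there is an invertible $F$ such that the vectors $c_i=Fb_i/\|Fb_i\|$ satisfy $\sum_ic_ic_i^H\preceq\Delta'I$.

*Proof:* For positive definite $R\in\mathbb C^{N\times N}$, let

$$f(R)=\frac1{\Delta'}\sum_i\ln(b_i^HRb_i)-\ln\det R+\operatorname{tr}R.$$

We claim that $f$ has compact sublevel sets. Take a sequence on which $f$ is bounded above, and denote the eigenvalues of its terms by $x_1\ge\dots\ge x_N$. Pass to a subsequence along which corresponding orthonormal eigenvectors converge to $v_1,\dots,v_N$.

Let $k(i)$ be the least $k$ with $v_k^Hb_i\ne0$. Eventually, $b_i^HRb_i\ge\gamma x_{k(i)}$ for all $i$, with a fixed $\gamma>0$. The columns with $k(i)\ge k$ lie in a subspace of dimension $N-k+1$, so there are at most $\Delta(N-k+1)$ of them.

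The numbers $t_k=\max\{0,-\ln x_k\}$ are nonnegative and nondecreasing in $k$. Summation by parts gives $\sum_it_{k(i)}\le\Delta\sum_kt_k$, and therefore

$$f(R)\ge\frac{M\ln\gamma}{\Delta'}+\sum_k\Big(x_k-\ln x_k-\frac\Delta{\Delta'}t_k\Big).$$

Each summand is bounded below and tends to $+\infty$ as $x_k$ tends to $0$ or $\infty$. The eigenvalues thus remain in a compact subset of $(0,\infty)$, which proves the claim.

Hence, $f$ has a minimizer $R$, at which

$$\frac1{\Delta'}\sum_i\frac{b_ib_i^H}{b_i^HRb_i}=R^{-1}-I.$$

Multiplying on both sides by $F=R^{1/2}$ gives $\sum_ic_ic_i^H=\Delta'(I-R)\preceq\Delta'I$. ∎
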